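# Extended Formulations for a Single Constrained 0-1 MIP Set with a Conflict Graph: The Role of Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of a simple mixed integer set intersected with the vertex packing set of a conflict graph is studied. The size of its smallest complete description, with auxiliary variables allowed, is measured in the worst case over the mixed integer constraint. For every conflict graph with $n$ nodes and treewidth $\mathrm{tw}$ that excludes a fixed minor, or that is triangle-free and of bounded degree, this size is shown to be $2^{\Theta(\mathrm{tw}+\log n)}$. In these classes, linear descriptions of polynomial size therefore exist for all constraints exactly when the treewidth is logarithmic. This includes bipartite graphs, for which each of the two sets separately has a trivial description. For the square grid, one constraint raises the size from $O(n)$ to $2^{\Theta(\sqrt n)}$. For all minor-free and all bounded-degree classes, linear or semidefinite descriptions of quasi-polynomial size exist for all constraints exactly when the treewidth is polylogarithmic.

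*Keywords:* mixed integer programming; conflict graph; vertex packing set; extended formulation; treewidth; semidefinite programming

## 1. Introduction

Mixed integer rounding (MIR) cuts and cuts from conflict graphs come from two different relaxations of a mixed integer program. To learn what is gained by convexifying both together, Agra, Doostmohammadi and de Souza [2] studied the following set.

Given a graph $G=(N,E)$ with $n\ge 2$ nodes, a set $N_1\subseteq N$ and numbers $0<c\le d$, the set $X$ consists of the points $(s,x)$ with

$$s+c\sum_{i\in N_1}x_i\ge d,\qquad s\ge 0, \tag{1}$$

$$x_i+x_j\le 1\ \ (\{i,j\}\in E),\qquad x\in\{0,1\}^N. \tag{2}$$

Constraints (2) define the vertex packing set $X_{VP}$, whose points are identified with independent sets. Write $P=\mathrm{conv}(X)$, $P_{VP}=\mathrm{conv}(X_{VP})$ and $x(N_1)=\sum_{i\in N_1}x_i$.

Without conflicts, one MIR inequality completes the description of $P$. With conflicts, several new families of facets were found in [2], and a complete description was left open. A small one cannot exist when $P_{VP}$ has none, since $P_{VP}$ is a projection of $P$. This leaves the question of which conflict graphs do allow one. Planar bipartite graphs, for example, are natural candidates.

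A *linear formulation of size $\rho$* expresses $P$ as an affine image of a polyhedron given by $\rho$ inequalities and any number of equations. A *semidefinite formulation of size $\rho$* uses instead an affine section of the cone of positive semidefinite matrices of order $\rho$. Let $\kappa(G)$ be the least $\rho$ such that $P$ has a linear formulation of size at most $\rho$ for all $N_1$, $c$ and $d$. Define $\kappa_{\rm psd}(G)\le\kappa(G)$ likewise. The treewidth of $G$ is denoted by $\mathrm{tw}(G)$.

**Theorem 1.1.** *The following hold, with constants that depend only on the excluded minor or on $\Delta$.*

*(i) If $G$ excludes a fixed minor, then $\log\kappa(G)=\Theta(\mathrm{tw}(G)+\log n)$ and $\log\kappa_{\rm psd}(G)=\Omega(\mathrm{tw}(G)^{1/2})$.*

*(ii) If $G$ is triangle-free with maximum degree at most $\Delta$, then $\log\kappa(G)=\Theta(\mathrm{tw}(G)+\log n)$.*

*(iii) If $G$ has maximum degree at most $\Delta$, then $\log\kappa(G)=\Omega(\mathrm{tw}(G)^{1/10})$ and $\log\kappa_{\rm psd}(G)=\Omega(\mathrm{tw}(G)^{1/20})$.*

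The upper bound comes from dynamic programming and holds for all graphs. The contribution is the lower bounds, which hold for each individual graph in these classes and need no complexity assumption.

**Corollary 1.2.** *On a class of graphs satisfying (i) or (ii), $\kappa$ is polynomial in $n$ if and only if the treewidth is $O(\log n)$. On a class satisfying (i) or (iii), each of $\kappa$ and $\kappa_{\rm psd}$ is quasi-polynomial if and only if the treewidth is $(\log n)^{O(1)}$.*

Exponential lower bounds for $P_{VP}$ are known for specially constructed graphs [3, 8, 19], but they say nothing about bipartite graphs. Bounds in terms of treewidth are known for correlation polytopes of minor-free graphs [1], for specially constructed 0/1 sets [6], and for dynamic programming algorithms for vertex packing [12].

The closest results concern one side constraint added to an easy polytope. Cevallos, Weltge and Zenklusen [5] treat odd cuts. Jia, Svensson and Yuan [11] treat perfect matchings with a prescribed number of red edges in a complete bipartite multigraph. Both build on the work of Rothvoss [21], whose proof uses the symmetry of the complete graph. Semidefinite bounds for that graph were recently obtained in [18]. Here the graph is prescribed, and it may be planar and have no symmetry.

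Three ideas are taken from earlier work. The passage from cardinality to parity is as in [11]. The comparison of a linear slack with a quadratic number of pairs is due to Rothvoss [21], and an information-theoretic form of it appears in [8]. The semidefinite bound follows the general plan of Lee, Raghavendra and Steurer [15] and uses a decomposition into squares due to Kothari and Lin [14]. The new elements are a family of inequalities built from induced paths, and an energy estimate that connects their slacks to the cuts of the conflict graph.

The paper is organized as follows. Section 2 gives the upper bound and reduces the lower bounds to the rank of a matrix. Section 3 introduces the inequalities. Linear and semidefinite formulations are treated in Sections 4 and 5, and Section 6 lists the questions that remain.

## 2. Basic polyhedral results

The first result is an instance of the polyhedral form of dynamic programming [17].

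**Proposition 2.1.** *For every graph $G$, $\kappa(G)=O(2^{\mathrm{tw}(G)}n^3)$.*

*Proof.* Take a rooted binary tree decomposition of minimum width with $O(n)$ bags, and assign each node of $G$ to one bag containing it. A label of a bag consists of an independent subset of the bag and a counter in $\{0,\dots,n\}$ for each child. The counter of the bag itself is the sum of these counters plus the number of selected nodes of $N_1$ assigned to the bag.

Introduce a probability distribution on the labels of each bag. Require that a bag and its child induce the same joint distribution of the selected common nodes and the counter of the child. These constraints are linear, in $O(2^{\mathrm{tw}(G)}n^3)$ nonnegative variables.

Sampling labels from the root downwards shows that the solutions are exactly the marginals of random independent sets. The mean of such a set is linear in the variables. So is the mean of $(d-c\,x(N_1))^+$, since $x(N_1)$ is the counter of the root. Requiring $s$ to be at least the latter mean gives $P$. $\square$

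Fix $N_1$, and call $x\in X_{VP}$ *odd* or *even* according to the parity of $x(N_1)$. A *test* is an affine function $h$ that maps $X_{VP}$ into $\{0,\dots,n\}$ and is nonzero at all odd points. Let $M$ be the matrix with a row for each odd point, a column for each test, and entries

$$M(x,h)=h(x)-1.$$

Its *nonnegative rank* is the least $\rho$ with $M(x,h)=\sum_{j=1}^{\rho}A_j(x)B_j(h)$ and $A_j,B_j\ge0$. Its *psd rank* is the least $\rho$ with $M(x,h)=\mathrm{tr}(A(x)B(h))$ for positive semidefinite matrices $A(x),B(h)$ of order $\rho$.

**Proposition 2.2.** *If $\rho$ is the nonnegative rank of $M$, then $\log(\rho n)=O(\log\kappa(G))$. The same holds for the psd rank and $\kappa_{\rm psd}(G)$.*

*Proof.* For odd $k$, let $P_k=\mathrm{conv}\{x\in X_{VP}: x(N_1)=k\}$. If $d=kc$, then $P_k$ is isomorphic to the face of $P$ where both inequalities in (1) are tight. Hence $P_k$ has a linear formulation of size $\kappa(G)$.

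By the factorization theorems [9, 23], if a polytope has a linear (semidefinite) formulation of size $\kappa$, every matrix of slacks of valid inequalities at its points has nonnegative (psd) rank at most $\kappa+1$. Each inequality $h\ge1$ is valid for $P_k$. Grouping the rows of $M$ by $k$ gives $\rho\le n(\kappa(G)+1)$, and similarly in the semidefinite case. Finally, $\dim P=n+1$ implies $\kappa(G)\ge\kappa_{\rm psd}(G)\ge\sqrt n$. $\square$

**Remark 2.1.** The fractional part of $d/c$ can be prescribed. If $d=kc+r$ with $0<r<c$, then $P_k$ is isomorphic to the face where the first inequality of (1) and the MIR inequality $s+r\,x(N_1)\ge r(k+1)$ are tight.

## 3. Inequalities from induced paths

### 3.1. Ties and networks

From now on $N_1$ is an independent set, and its nodes are called *sites*. A *tie* is an induced path between two distinct sites whose inner nodes are not sites and are adjacent to no other site. It is *even* or *odd* according to its number of edges. Two ties *interfere* if they share a node or are joined by an edge of $G$.

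**Definition 3.1.** *A $D$-network is a graph $\Gamma=(N_1,\mathcal T)$ whose edges are ties, such that*

*(a) each tie of $\mathcal T$ interferes with at most $D$ ties of $\mathcal T$, itself included;*

*(b) each tie of $\mathcal T$ lies in a connected subgraph of $\Gamma$ that has at most $D$ edges and contains a cycle with an odd number of even ties.*

Only ties of $\mathcal T$ are considered below. Distances between them are measured in the graph of the interference relation. In Sections 3 to 5, $C$ denotes a constant depending only on $D$, which may change from line to line.

For a tie $e$ with ends $a,b$, let $\sigma_e$ act on $z\in\{0,1\}^{N_1}$ by

$$(z_a,z_b)\mapsto\begin{cases}(z_b,z_a)&\text{if $e$ is odd,}\\(1-z_b,\,1-z_a)&\text{if $e$ is even.}\end{cases}$$

Then $\sigma_ez\ne z$ exactly when $z_a,z_b$ extend to an alternating 0-1 sequence along $e$. In that case $\sigma_e$ flips both values.

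**Proposition 3.1.** *Let $z\in\{0,1\}^{N_1}$ have even weight. Let $J$ be a set of pairwise non-interfering ties with $\sigma_ez\neq z$ for all $e\in J$, and let $V(J)$ be the set of their ends. Then the following function is a test:*

$$h_{z,J}(x)=\sum_{a\in N_1\setminus V(J)}\big(z_a(1-x_a)+(1-z_a)x_a\big)+\sum_{e\in J}\ \sum_{\{i,j\}\in E(e)}(1-x_i-x_j).$$

*Proof.* There are at most $n$ terms, each equal to 0 or 1 on $X_{VP}$. If all vanish, then $x$ agrees with $z$ on $N_1\setminus V(J)$ and alternates along each $e\in J$. At the two ends of such a tie, $x$ equals either $z$ or its complement. Hence $x$ is even. $\square$

**Example 3.1.** Let $G$ be the cycle $1,2,\dots,10$ and $N_1=\{1,4,7\}$. The three arcs have lengths $3,3,4$ and form a 3-network. Take $z=(1,0,1)$ and let $J$ consist of the first arc. Then $h_{z,J}\ge1$ reads $x_1+2x_2+2x_3+x_4+x_7\le3$, which holds at all odd points.

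Next, the independent sets to be tested are described. A *state* is a pair $y=(z,w)\in\{0,1\}^{N_1}\times\{0,1\}^{\mathcal T}$, and its parity is that of the weight of $z$. A tie $e$ is *open* if $w_e=1$ and $w_f=0$ for all other ties $f$ interfering with $e$. It is *active* if it is open and $\sigma_ez\ne z$.

Let $x(y)$ agree with $z$ on the sites, alternate along each active tie, and vanish elsewhere. Since open ties do not interfere with each other, $x(y)\in X_{VP}$.

Each tie $e$ has two *moves*. The move $\pi_e$ flips $w_e$. The move $\tau_e$ applies $\sigma_e$ to $z$ if $e$ is open, and does nothing otherwise. Moves are involutions that preserve parity. Moves of non-interfering ties commute and do not affect each other's activity.

For a set $U$ of sites, $y\oplus U$ is obtained from $y$ by flipping $z$ on $U$. For a tie $e$, $y\oplus e$ is obtained by flipping $z$ at its two ends.

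**Proposition 3.2.** *In a $D$-network, any state $y$ can be turned into $y\oplus e$ by at most $C$ moves of ties within distance $D$ of $e$.*

*Proof.* A map $\sigma_f$ can be applied in any state: open $f$ by at most $D$ flips of $w$, apply $\tau_f$, and undo the flips. So it suffices to write the flip of both ends of $e$ as a product of maps $\sigma_f$ from the subgraph in (b). The length of the product can then be bounded, since that subgraph has at most $D+1$ sites.

Complement some coordinates so that the ties of a spanning tree of the subgraph act as plain swaps. On any cycle, this preserves the parity of the number of ties that act as complemented swaps. By (b), some tie still acts as $(z_a,z_b)\mapsto(1-z_b,1-z_a)$. The swaps along the tree generate all permutations of the coordinates. Together with this tie, they generate the flip of any two coordinates. $\square$

### 3.2. Networks in conflict graphs

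A graph $F$ is an *induced minor* of $G$ if there are disjoint connected sets $N_v\subseteq N$, $v\in V(F)$, called *cells*, such that $G$ has an edge between $N_u$ and $N_v$ exactly when $uv\in E(F)$.

A *ring* in a cell $N_v$ is a set $Z_v\subseteq N_v$ of three or four nodes with the following properties.

- Its nodes are pairwise at distance at least three in $G[N_v]$ and have no neighbors in other cells.
- They are joined cyclically by paths of $G[N_v]$ that are ties with respect to $Z_v$, and an odd number of these ties are even.

**Proposition 3.3.** *Let $F$ be an induced minor of $G$ with a ring in every cell. Then $G$ has a $D$-network $\Gamma$, with $D$ depending only on the maximum degree of $F$, that consists of the rings and one tie for each edge of $F$. In particular, $\mathrm{tw}(\Gamma)\ge\mathrm{tw}(F)$.*

*Proof.* Let $N_1=\bigcup_vZ_v$. For $uv\in E(F)$, take a shortest path from $Z_u$ to $Z_v$ in $G[N_u\cup N_v]$. Only its first inner node can have a neighbor in $Z_u$, and it has only one. The same holds at the other end, and the sites of other cells have no neighbors on the path. So the path is a tie.

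Interfering ties meet equal or adjacent cells, which gives (a). A tie together with the ring at one of its ends gives (b). Contracting the rings of $\Gamma$ yields $F$. $\square$

**Proposition 3.4.** *If $G$ has the $6q\times6q$ grid as an induced minor, then it has the $q\times q$ grid as an induced minor with a ring in every cell.*

*Proof.* Merge the original cells in $6\times6$ blocks. In each block, consider the twelve original cells on the boundary of the central $4\times4$ square. Take a shortest cycle of $G$ made of twelve consecutive nonempty paths, one in each of these cells. A chord would give a shorter such cycle, so the cycle is induced.

Select one node of the cycle in each of three or four corner cells of the square, so that the number of selected nodes plus the length of the cycle is odd. Then an odd number of the resulting arcs are even. The corners are pairwise at grid distance at least three and are not on the boundary of the block. Hence the selected nodes form a ring. $\square$

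**Proposition 3.5.** *For each $\Delta$ there is a constant $C_\Delta$ with the following property. Every triangle-free graph $G$ with maximum degree at most $\Delta$ and $\mathrm{tw}(G)>C_\Delta$ has an induced minor $F$ with a ring in every cell, maximum degree at most $C_\Delta$, and $\mathrm{tw}(G)\le C_\Delta(\mathrm{tw}(F)+1)$.*

The proof is given in the Appendix.

## 4. Linear formulations

**Theorem 4.1.** *Let $\Gamma=(N_1,\mathcal T)$ be a $D$-network in $G$, and let $\rho$ be the nonnegative rank of $M$. If $\mathrm{tw}(\Gamma)\ge4$, then $\mathrm{tw}(\Gamma)\le C\ln(\rho n)$.*

Fix a nonnegative factorization of $M$ with $\rho$ terms. Scale it so that $\max A_j=1$, and hence $B_j\le n$. The plan is to show that, after suitable averaging, the factors of a small factorization hardly change when two random sites are flipped. This will be incompatible with the slack values $0$, $2$ and $4$.

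### 4.1. Averaging the factors

A *marking* $m$ is a set of pairwise non-interfering ties, each with a type 1, 2 or 3. It *avoids* a set of sites if no marked tie has an end in that set. Given a state $y=(z,w)$ and a marking $m$, toss a fair coin for each marked tie.

- If $y$ is odd, apply $\pi_e$ for each tie of type 1 showing heads, and $\tau_e$ for each tie of type 3 showing heads. If $y'$ is the resulting state, put $a_j(y,m)=\mathbb E\,A_j(x(y'))$.
- If $y$ is even, let $J$ consist of the active ties of type 3 and the active ties of type 2 showing heads. Put $b_j(y,m)=\mathbb E\,B_j(h_{z,J})$.

Let $y$ be odd, and let $U$ be a set of sites of odd size avoided by $m$. Every test drawn from $(y\oplus U,m)$ has value $|U|$ at every point drawn from $(y,m)$. Indeed, the point alternates along all ties of $J$, and outside $V(J)$ it disagrees with the test exactly on $U$. The two draws use different coins, so

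$$\sum_j a_j(y,m)\,b_j(y\oplus U,m)=|U|-1. \tag{3}$$

Fix a set $H$ of three sites. Let $\Omega_H$ be the set of pairs $\omega=(y,m)$ with $y$ odd and $m$ avoiding $H$, with the uniform distribution. Moves and flips act on $\omega$ through $y$. For $\lambda\in[-1,1]$, define $f(\omega)\in\mathbb C^\rho$ by

$$f_j(\omega)=a_j(y,m)^{(1+\mathrm i\lambda)/2}\;b_j(y\oplus H,m)^{1/2},$$

where $\mathrm i^2=-1$ and powers of zero are zero. By (3), $\|f(\omega)\|^2=2$. The modulus of $f_j$ records the product $a_jb_j$, while its phase records $a_j$ alone.

Let $\mathcal T_H$ be the set of ties at distance more than $D$ from all ties with an end in $H$. At most $C$ ties lie outside $\mathcal T_H$.

**Proposition 4.1.** $\displaystyle\sum_{e\in\mathcal T_H}\mathbb E_\omega\|f(\omega)-f(\omega\oplus e)\|^2\le C\ln(\rho n)$.

*Proof.* *Step 1: fixing a coin.* Let $\varphi$ be a $[0,1]$-valued function of fair coins with mean $\mu>0$. Let $\mu_e^0$ and $\mu_e^1$ be its means when coin $e$ shows tails and heads. Then

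$$\sum_e\Big(\sqrt{\mu_e^0}-\sqrt{\mu_e^1}\Big)^2\le4\mu\ln(1/\mu). \tag{4}$$

This is the entropy argument of [10]. The distribution with density $\varphi/\mu$ has relative entropy at most $\ln(1/\mu)$, and under it coin $e$ shows heads with probability $\nu_e=\mu_e^1/(2\mu)$. Subadditivity of entropy and Pinsker's inequality give $2\sum_e(\nu_e-\frac12)^2\le\ln(1/\mu)$. Each term of (4) is at most $(\mu_e^0-\mu_e^1)^2/(2\mu)=8\mu(\nu_e-\frac12)^2$, and (4) follows.

For a tie $e$ marked in $\omega$, define $f^{e,0}(\omega)$ and $f^{e,1}(\omega)$ like $f(\omega)$, but with the coin of $e$ fixed to tails and heads. Put

$$\nabla_e(\omega)^2=\sum_j\big(|f_j^{e,0}(\omega)|-|f_j^{e,1}(\omega)|\big)^2.$$

Each coin affects only one of $a_j$ and $b_j$. Apply (4) to $A_j$ and to $B_j/n$, and use concavity and $\sum_ja_jb_j=2$. This gives

$$\sum_{e\text{ marked}}\nabla_e(\omega)^2\le4\sum_ja_jb_j\ln\frac{n}{a_jb_j}\le8\ln(\rho n). \tag{5}$$

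The map $v\mapsto v^{1+\mathrm i\lambda}$ is $\sqrt2$-Lipschitz on $[0,\infty)$, and a mean lies between its two conditional means. Hence any two of $f(\omega)$, $f^{e,0}(\omega)$, $f^{e,1}(\omega)$ are at distance at most $\sqrt2\,\nabla_e(\omega)$.

*Step 2: adding a mark.* Call two elements of $\Omega_H$ *neighbors* if one is obtained from the other by marking one more tie. Let $\omega^1,\omega^2,\omega^3$ be obtained from $\omega$ by marking $e$ with type 1, 2, 3. By the definitions,

$$f^{e,0}(\omega^1)=f^{e,0}(\omega^2)=f(\omega),\qquad f^{e,0}(\omega^3)=f^{e,1}(\omega^2).$$

Therefore $\|f(\omega^k)-f(\omega)\|\le\sqrt2\,(\nabla_e(\omega^k)+\nabla_e(\omega^2))$ for $k=1,2,3$. With (5), this gives

$$\sum_{\omega,\omega'\text{ neighbors}}\|f(\omega)-f(\omega')\|^2\le C\,|\Omega_H|\ln(\rho n). \tag{6}$$

*Step 3: making a move.* If a tie $g$ has type 1 in $\omega$, then $f(\pi_g\omega)=f(\omega)$. If it has type 3, then $f(\tau_g\omega)=f(\omega)$. In both cases the coin absorbs the move, and the random test is unchanged.

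For $e\in\mathcal T_H$, pass from $\omega$ to $\omega\oplus e$ as follows. First remove all marks within distance $D+1$ of $e$, one at a time. Then perform each move of Proposition 3.2 by adding the corresponding mark, making the move, and removing the mark. Finally restore the original marks.

This route stays in $\Omega_H$, and $f$ changes along it only across at most $C$ pairs of neighbors. All changes occur within distance $D+1$ of $e$. So a given pair of neighbors is used for at most $C$ choices of $(e,\omega)$. The Cauchy–Schwarz inequality and (6) complete the proof. $\square$

### 4.2. Flipping distant sites

For $S\subseteq N_1$, let $\delta(S)$ be the set of ties with exactly one end in $S$, and let $\chi_S(z)=(-1)^{\sum_{a\in S}z_a}$. The next fact is standard, see [20].

**Proposition 4.2.** *There is a set $W$ of $\mathrm{tw}(\Gamma)+1$ sites such that $|\delta(S)|\ge\min\{|W\cap S|,|W\setminus S|\}$ for all $S\subseteq N_1$.*

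*Proof.* By [22], $\Gamma$ has a family of connected sets, any two of which meet or are adjacent, whose smallest hitting set $W$ has $\mathrm{tw}(\Gamma)+1$ elements. Let $Y$ be the set of ends in $S$ of the ties of $\delta(S)$. The members of the family that miss $Y$ lie either all inside $S$ or all outside $S$. So $Y\cup(W\cap S)$ or $Y\cup(W\setminus S)$ is a hitting set. The claim follows from the minimality of $W$. $\square$

Put $t=|W|\ge5$.

**Proposition 4.3.** *If $H\subseteq W$ and $p$ is a uniformly random pair of sites in $W\setminus H$, then*

$$\mathbb E_p\,\mathbb E_\omega\|f(\omega)-f(\omega\oplus p)\|^2\le C\ln(\rho n)/t.$$

*Proof.* Extend $f$ by zero to even states and expand it in the characters $\chi_S(z)$. Parseval's identity gives weights $\alpha_S\ge0$ with sum 2 such that, for every pair $p$ of sites,

$$\mathbb E_\omega\|f(\omega)-f(\omega\oplus p)\|^2=4\sum_{S:\,|S\cap p|=1}\alpha_S .$$

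Thus Proposition 4.1 says that $\sum_S\alpha_S|\delta(S)\cap\mathcal T_H|\le C\ln(\rho n)$. By Proposition 4.2,

$$\Pr{}_p\big(|S\cap p|=1\big)\le\frac{2|\delta(S)|}{t-4}\le\frac{2\big(|\delta(S)\cap\mathcal T_H|+C\big)}{t-4}.$$

Multiplying by $4\alpha_S$ and summing over $S$ gives the result. $\square$

### 4.3. Proof of Theorem 4.1

For $H$ and $p$ as above and $\omega=(y,m)\in\Omega_H$, call an index $j$ *unstable* if

$$a_j(y\oplus p,m)<\tfrac9{10}\,a_j(y,m)\qquad\text{or}\qquad b_j(y\oplus H\oplus p,m)=0.$$

Let $\beta(H,p,\omega)$ be the sum of $|f_j(\omega)|^2$ over the unstable indices. It does not depend on $\lambda$. Its mean, over uniformly random $H\subseteq W$, $p$ and $\omega$, will be bounded from both sides.

*Upper bound.* Let $j$ be unstable, and put $v=|f_j(\omega)|$ and $v'=|f_j(\omega\oplus p)|$. Assume $v>0$. If $v'\le v/2$, then $|f_j(\omega)-f_j(\omega\oplus p)|^2\ge v^2/4$.

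Otherwise the first condition of instability holds, and the two phases differ by $\lambda\ell$ for some $\ell\ge\frac12\ln\frac{10}9$. For $\lambda$ uniform in $[-1,1]$,

$$\mathbb E_\lambda|f_j(\omega)-f_j(\omega\oplus p)|^2\ge2vv'\Big(1-\frac{\sin\ell}{\ell}\Big)\ge v^2/C.$$

Averaging Proposition 4.3 over $\lambda$ now gives

$$\mathbb E\,\beta\le C\ln(\rho n)/t. \tag{7}$$

*Lower bound.* Fix a set $U\subseteq W$ of five sites, an odd state $y$, and a marking $m$ avoiding $U$. The marking is omitted from the notation. For each index $j$ and each of the ten pairs $p\subseteq U$, consider the term

$$a_j(y\oplus p)\,b_j(y\oplus U).$$

By (3), these terms sum to $10\cdot2=20$. Call a term *good* if it is positive and $j$ is not unstable for $H=U\setminus p$, $p$ and $\omega=(y\oplus p,m)$. For a good term,

$$a_j(y)\ge\tfrac9{10}\,a_j(y\oplus p)>0\qquad\text{and}\qquad b_j(y\oplus U\oplus p)>0.$$

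Suppose that two disjoint pairs $p,p'$ give good terms for the same $j$. Then $a_j(y\oplus p)\,b_j(y\oplus U\oplus p')>0$. These two states differ in a single site, which contradicts (3).

So the pairs that are good for a fixed $j$ intersect pairwise, and there are at most four of them. The good terms therefore sum to at most

$$4\cdot\tfrac{10}9\sum_ja_j(y)\,b_j(y\oplus U)=\tfrac{160}9 .$$

It follows that

$$\sum_{p\subseteq U}\beta\big(U\setminus p,\,p,\,(y\oplus p,m)\big)\ge20-\tfrac{160}9=\tfrac{20}9. \tag{8}$$

Among the markings that avoid $U\setminus p$, a fraction at least $(3D+1)^{-2}$ avoid $U$, because deleting the marks that meet $p$ is at most $(3D+1)^2$-to-one. Averaging (8) over $y$, $m$ and $U$ thus gives $\mathbb E\,\beta\ge1/C$. Together with (7), this yields $t\le C\ln(\rho n)$. $\square$

## 5. Semidefinite formulations

**Theorem 5.1.** *Let $G$ have the $6q\times6q$ grid as an induced minor, with $q$ sufficiently large. Let $N_1$ be given by Propositions 3.3 and 3.4, and let $\rho$ be the psd rank of $M$. Then $\log(\rho n)=\Omega(\sqrt q)$.*

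In this network $D$ is an absolute constant, and there are at least $3q^2$ sites and $\Theta(q^2)$ moves. For a matrix-valued function $f$ on the states, $\|f\|^2$ denotes the mean squared Frobenius norm.

Put $\theta=2^{-22}$. Call $S\subseteq N_1$ *balanced* if both $S$ and its complement have more than $8\theta q^2$ sites. Expand $f$ in the characters $\chi_S(z)$, with coefficients depending on $w$, and let $f^{\rm bal}$ be the part with balanced $S$. Each $\sigma_e$ maps $\chi_S$ to $\pm\chi_{S'}$ with $|S'|=|S|$. Hence the projection $f\mapsto f^{\rm bal}$ commutes with all moves.

### 5.1. Random moves

Let $0<\varepsilon\le\frac12$ be a small constant. Draw moves independently and uniformly, in $K=\lfloor\sqrt q\rfloor$ rounds of $\lfloor\varepsilon q^{3/2}\rfloor$ moves each. A move is *accepted* if its tie does not interfere with the tie of any move drawn earlier. Accepted moves commute. Let $\Pi_j$ be the product of the operators $f\mapsto(f+f\circ g)/2$ over the accepted moves $g$ of round $j$.

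At any time, call a cell *dead* if some tie with an end in it is within distance $D+1$ of the tie of a move already drawn. The other cells are *live*. The grid is *passable* if it has at least $(1-\theta)q$ disjoint left–right paths of live cells, and at least as many disjoint top–bottom paths of live cells. Let $\mathcal E$ be the event that the grid is passable at the end, and hence at all times.

**Proposition 5.1.** *If $\varepsilon$ is small enough, then $\Pr(\mathcal E)\ge\frac12$. Moreover, there is a constant $\gamma>0$ such that every function $f$ determined by the rounds before round $j$, with $\|f\|^2\le\rho$, satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|(\Pi_jf)^{\rm bal}\|^2\big]\le\rho\exp(-\gamma\sqrt q).$$

*Proof.* Suppose that there are too few left–right paths. By Menger's theorem, the dead cells together with fewer than $(1-\theta)q$ live cells separate the left side from the right. Such a separator contains a top–bottom path of king's steps. More than $\theta q$ of the first $q$ cells of this path are dead.

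There are at most $q8^q$ choices for these $q$ cells. A draw kills at most $C$ cells, and it kills one of $q$ given cells with probability at most $C/q$. By the Chernoff bound, applied in both directions,

$$1-\Pr(\mathcal E)\le2q\,8^q\,(3C^2\varepsilon/\theta)^{\theta q/C}.$$

This is at most $\frac12$ for small $\varepsilon$.

Now let the grid be passable, and call a tie live if its ends lie in live cells. Suppose that $\delta(S)$ has fewer than $\theta q$ live ties. Then at least $(1-2\theta)q$ of the left–right paths, and at least one top–bottom path, contain no tie of $\delta(S)$. The latter path meets all the former, so all their sites are on one side of the cut. At most $2\theta q^2$ cells remain, so $S$ is not balanced.

Every balanced set therefore cuts at least $\theta q$ live ties. For $f=f^{\rm bal}$, Parseval's identity gives

$$\sum_{e\text{ live}}\|f-f(\cdot\oplus e)\|^2\ge4\theta q\,\|f\|^2.$$

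By Proposition 3.2 and the Cauchy–Schwarz inequality, the term of $e$ is at most $C\sum_g\|f-f\circ g\|^2$, where $g$ runs over the moves within distance $D$ of $e$. Each of these moves would be accepted if drawn next.

Averaging over an accepted move $g$ lowers $\|f\|^2$ by $\frac14\|f-f\circ g\|^2$. Since there are $O(q^2)$ moves, one draw reduces $\|f\|^2$ in expectation to at most $(1-1/(Cq))\|f\|^2$. Iterating through round $j$, and discarding outcomes as soon as the grid is not passable, proves the second claim. $\square$

### 5.2. Proof of Theorem 5.1

By the rescaling theorem of [4], a matrix with entries in $[0,n]$ and psd rank $\rho$ has a factorization with $A\preceq I$ and $B\preceq\rho nI$. Put $R_0(y)=A(x(y))$ for odd $y$, and $R_0(y)=0$ for even $y$.

*Step 1: a sum of squares.* Following the variance decomposition of [14], define

$$F_j=\Pi_j\big(R_{j-1}^{1/2}\big),\qquad R_j=\Pi_jR_{j-1}-F_j^2\qquad(j=1,\dots,K).$$

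A random symmetric matrix $Y$ with $0\preceq Y\preceq vI$ satisfies

$$0\preceq\mathbb EY^2-(\mathbb EY)^2\preceq\mathbb E\big(Y-\tfrac v2I\big)^2\preceq\tfrac{v^2}4I.$$

By induction, $0\preceq R_j\preceq4^{-j}I$ and $\|F_j\|^2\le\rho$. Also,

$$\Pi_K\cdots\Pi_1R_0=\sum_{j=1}^K\Pi_K\cdots\Pi_{j+1}(F_j^2)+R_K. \tag{9}$$

Choose an odd integer $t=\Theta(\sqrt q)$ with $3\le t\le K$ and $2K\exp(-\gamma\sqrt q)\le16^{-t}$. By Proposition 5.1, the draws can be fixed so that $\|F_j^{\rm bal}\|^2\le\rho\,16^{-t}$ for all $j$.

*Step 2: restriction to $t$ sites.* At least $2q^2$ sites are not ends of drawn ties. Let $U$ be a uniformly random set of $t$ of them. Write $F_j=F_j'+F_j''$, where $F_j''$ collects the characters with $t/4\le|S\cap U|\le3t/4$.

If $S$ is not balanced, this condition has probability at most $2^t(4\theta)^{t/4}=16^{-t}$. Hence $\mathbb E_U\|F_j''\|^2\le2\rho\,16^{-t}$, and $U$ can be fixed so that

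$$\sum_j\|F_j''\|\le K\sqrt{2\rho}\;4^{-t}. \tag{10}$$

Identify subsets $u\subseteq U$ with their incidence vectors. On the subsets of odd size, $\chi_S=-\chi_{U\setminus S}$, and the characters $\chi_S$ with $S\subseteq U$ and $|S|<t/2$ form an orthonormal basis. Define

$$L(\varphi)=\sum_{|u|\text{ odd}}\Big(2^{1-t}\sum_{|S|<t/2}\chi_S(u)\Big)\varphi(u).$$

The coefficients have absolute value at most 1, and $L(\chi_S)=1$ for $|S|<t/2$. Thus $L(\varphi)=\varphi(0)$ for every polynomial $\varphi$ of degree less than $t/2$.

For any state $y$, the function $u\mapsto F_j'(y\oplus u)$ agrees on odd subsets with a polynomial of degree less than $t/4$ with symmetric matrix coefficients. Consequently,

$$L\big(\mathrm{tr}(F_j'(y\oplus\cdot)^2B)\big)\ge0\qquad\text{for all }B\succeq0. \tag{11}$$

*Step 3: evaluation.* Let $y=(z,w)$ be a uniformly random even state. Let $J$ be the set of active ties $e$ for which $\tau_e$ was accepted, and put $B=B(h_{z,J})$. As in (3),

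$$\mathrm{tr}\big((\Pi_K\cdots\Pi_1R_0)(y\oplus u)\,B\big)=|u|-1\qquad(|u|\text{ odd}).$$

The functional $L$ maps the right-hand side to $-1$. On the left-hand side, substitute (9). The term of index $j$ is an average of the functions $\mathrm{tr}(F_j(gy\oplus u)^2B)$, where $g$ is a product of accepted moves. By (11), $L$ would be nonnegative on it if $F_j$ were replaced by $F_j'$.

To bound the error of this replacement, write $F_j^2-F_j'^2=F_j''F_j+F_j'F_j''$. For each of the $2^{t-1}$ odd subsets $u$, the state $gy\oplus u$ is uniform among the odd states, which are half of all states. Averaging over $y$, and using the Cauchy–Schwarz inequality and (10), gives

$$1\le2^t\rho n\Big(2\sqrt\rho\sum_j\|F_j''\|+\rho\,4^{-K}\Big)\le4K\rho^2n\,2^{-t}.$$

Hence $\log(\rho n)=\Omega(t)=\Omega(\sqrt q)$. $\square$

### 5.3. Proof of Theorem 1.1

The upper bound is Proposition 2.1. The bound $\kappa(G)\ge\kappa_{\rm psd}(G)\ge\sqrt n$ accounts for the term $\log n$ and for graphs of bounded treewidth.

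The $q\times q$ grid has treewidth $q$ for $q\ge2$. So Propositions 2.2, 3.3 and 3.4, with Theorems 4.1 and 5.1, show that every graph with a $k\times k$ grid as an induced minor satisfies

$$\log\kappa(G)=\Omega(k),\qquad\log\kappa_{\rm psd}(G)=\Omega(\sqrt k).$$

A graph that excludes a fixed minor has such an induced minor with $k=\Omega(\mathrm{tw}(G))$; see [7], and the introduction of [13] for this form of the statement. A graph of bounded degree has one with $k=\Omega(\mathrm{tw}(G)^{1/10})$ [13, Theorem 1]. This proves (i) and (iii). Part (ii) follows from Propositions 2.2, 3.3 and 3.5 and Theorem 4.1. $\square$

Corollary 1.2 follows from Theorem 1.1 and Proposition 2.1.

**Example 5.1.** For the square grid $\kappa(G)=2^{\Theta(\sqrt n)}$, and for bipartite expanders of bounded degree $\kappa(G)=2^{\Theta(n)}$. In both cases $P_{VP}$ has $O(n)$ facets.

By the proof of Proposition 2.2, these lower bounds already hold for one of the polytopes $P_k$. The same applies to the line graph of a hexagonal grid, which is planar. Hence, for a suitable set of red edges and a suitable $k$, the convex hull of the matchings of that grid with exactly $k$ red edges needs $2^{\Omega(\sqrt n)}$ inequalities.

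## 6. Conclusion

For minor-free conflict graphs, and for triangle-free conflict graphs of bounded degree, dynamic programming gives a linear description of $P$ whose worst-case size is optimal up to a polynomial. In these classes, a simple description of $P_{VP}$ does not prevent exponential growth once the mixed integer constraint is added. Already on a square grid, the inequalities of [2] cannot always be completed to a description that has a linear or semidefinite formulation of polynomial size.

Two gaps remain. It is not settled whether triangle-freeness can be dropped from Theorem 1.1(ii); line graphs of cubic graphs of large girth are the natural test case. The semidefinite bounds are also not claimed to be tight. Beyond these, it would be useful to know which particular sets $N_1$ allow a small description on a given graph of large treewidth.

## Appendix

*Proof of Proposition 3.5.* Here "bounded" means bounded in terms of $\Delta$. After passing to a component, $G$ is connected. Put $\ell=2\Delta^2+2$. A *spider* is an induced subgraph formed by three paths of length $\ell$ that share one end and are otherwise disjoint and nonadjacent.

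*Step 1: finding spiders.* Let $K$ be a connected set of nodes such that no spider lies entirely within distance $\ell+1$ of $K$. The claim is that the number of nodes at distance exactly $\ell+1$ from $K$ is bounded.

Otherwise, three of these nodes are pairwise at distance more than $2\ell+1$. Take shortest paths from them to $K$, and delete the last node of each. This leaves disjoint, pairwise nonadjacent induced paths $L_1,L_2,L_3$ of length $\ell$. Only their last nodes $q_1,q_2,q_3$ have neighbors in $K$.

Join $L_1$ and $L_2$ by a shortest $q_1$–$q_2$ path through $K$, obtaining an induced path $Q$. Extend $L_3$ by a shortest path through $K$ to a node $a$ that has a neighbor on $Q$, where $a=q_3$ is allowed. All neighbors of $a$ on $Q$ lie on the segment from $q_1$ to $q_2$.

If there is only one such neighbor, it is the center of a spider. Otherwise the first and the last are nonadjacent, since $G$ has no triangle. Deleting the nodes of $Q$ between them makes $a$ the center of a spider. Both cases contradict the assumption, and the claim follows.

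Applying the claim to the balls around a node shows that a connected induced subgraph without spiders has breadth-first layers of bounded size. It therefore has bounded treewidth (compare [16]). In particular, $G$ contains a spider if $C_\Delta$ is large.

*Step 2: the cells.* Take a maximal family of spiders at pairwise distance at least three, and let $Y$ be their union. Every spider of $G$ has a node within distance two of $Y$. Let $Y'$ be the set of nodes within distance $\ell+3$ of $Y$.

Let $K$ be a component of $G-Y'$. All nodes within distance $\ell+1$ of $K$ are at distance at least three from $Y$, so they contain no spider. Hence $G[K]$ has bounded treewidth. From any neighbor of $K$, walking $\ell$ steps towards $Y$ leads to a node at distance exactly $\ell+1$ from $K$. By Step 1, $K$ has a bounded number of neighbors.

A simultaneous breadth-first search from the chosen spiders partitions $Y'$ into connected sets of bounded size. Each contains one chosen spider and all its neighbors. Add each component $K$ to a set adjacent to it. The resulting sets $N_v$ partition $N$ and are the cells of an induced minor $F$. Each cell has bounded treewidth and a bounded number of outgoing edges, so $F$ has bounded degree.

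Let $\partial N_v$ be the set of nodes of $N_v$ with a neighbor outside $N_v$. In a tree decomposition of $F$, replace each $v$ by $\partial N_v$. To one bag that contained $v$, attach a tree decomposition of $G[N_v]$ with $\partial N_v$ added to all its bags. The result is a tree decomposition of $G$, and so $\mathrm{tw}(G)\le C_\Delta(\mathrm{tw}(F)+1)$.

*Step 3: the rings.* Each leg of a chosen spider has $2\Delta^2+1$ nodes that are at least two steps from its center. At most $\Delta^2$ other nodes lie within distance two of any node. So one such node can be selected on each leg, with the three pairwise at distance at least three in $G$.

The three paths between them in the spider are ties. Their lengths have an even sum, so one or three of them are even. All neighbors of the selected nodes lie in their own cell. Hence these nodes form a ring. $\square$
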